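\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{mainthm}{Theorem}
\newtheorem{maincor}[mainthm]{Corollary}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cP}{\mathcal P}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\tr}{\operatorname{tr}}

\title{Fusion-Block Networks Are Universal with Polynomial Overhead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equivariant networks for molecules are assembled from Clebsch--Gordan products, linear mixing and sums over atoms. Li et al.\ proved that such networks of fusion blocks can build every $\mathrm{SU}(2)\times S_n$-equivariant polynomial, with no bound on their size. We prove that they are, up to a polynomial, as efficient as models that obey no symmetry at all. Suppose that an arbitrary arithmetic circuit with $T$ gates, bounded on the unit ball, approximates an equivariant map from $n$ vectors of spin $j$ to $n$ vectors of spin $j'$. Then a fusion network of size polynomial in $T,n,j,j'$ and $\log(1/\varepsilon)$ approximates the map with an additional error of at most $\varepsilon$. The network aggregates only once, and the error bound is uniform, including at symmetric and degenerate configurations. Consequently, fusion networks of polynomial size and precision compute exactly those equivariant maps that have Boolean circuits of polynomial size. In the proof, the network orients its own input by solving a semidefinite program, which we show to be tight over the roots of a binary form.
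\end{abstract}

\section*{Introduction}

Neural networks that predict energies and forces are usually required to respect rotations and relabelings of atoms. Tensor field networks \cite{tfn}, Cormorant \cite{cormorant} and MACE \cite{mace} meet this requirement by restricting the available operations. Each feature carries a spin, features are multiplied by Clebsch--Gordan (CG) products, and atoms communicate through sums. A network of this kind can neither read a coordinate nor address an atom by its index. We ask how much this restriction costs.

Li, Pengmei, Zheng, Thiede, Liu and Kondor \cite{li} organized these operations into fusion blocks. Their main theorem states that fusion blocks build every $\mathrm{SU}(2)\times S_n$-equivariant polynomial $V_j^{\oplus n}\to V_{j'}^{\oplus n}$, and they deduce universal approximation \cite[Theorem 2.6 and Corollary 2.7]{li}. Like the earlier theorem of Dym and Maron \cite{dymmaron}, it is proved by expanding the target in a spanning set and building each term separately. Such a proof cannot exploit the fact that a target is easy to compute. It leaves open whether an equivariant function with a fast algorithm might need an exponentially large equivariant network.

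Later work has reduced the cost of \emph{separating} three-dimensional point clouds. Maennel, Unke and M\"uller gave efficient complete covariants \cite{maennel}. Hordan, Derksen, Petrache and Dym showed that spins of order $n^2$ suffice for tensor field networks and for one layer of MACE \cite{hordan}. Dym, Amir, Dang and Morris obtained completeness from scalars and vectors with several rounds of message passing \cite{dadm}. Separation does not, however, bound the readout that turns the features into the target. Siegel, Hordan, Lawrence, Syed and Dym \cite{siegel} do bound the total size, for Deep Sets, transformers and frame-averaged models. Their bounds concern the worst function in a H\"older class, so they have the form $\varepsilon^{-\Theta(n)}$, and they leave architectures such as MACE open. Comparisons for an individual target are known for permutations alone. Bl\"aser and Jindal proved that an easy symmetric polynomial in scalar variables is an easy function of the elementary symmetric polynomials \cite{bj}, and \cite{cost} studies the overhead of compiling ordinary networks into permutation-invariant ones. We know of no such result for CG networks under both symmetries.

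Our main tool comes from polynomial optimization, where probability measures are replaced by linear functionals that are nonnegative on squares \cite{lasserre}. On $\mathrm{SU}(2)$ such a functional is a finite list of spherical tensors, so a fusion network can store it and optimize over it. We use it as a weighted frame in the sense of \cite{pc,dls}. In those works the frame is an external procedure with access to coordinates. Here it has to be computed by CG products from aggregated features.

In summary, we prove that fusion networks simulate unconstrained computations of equivariant maps with polynomial overhead. The overhead is polynomial simultaneously in the number of atoms, the input and output spins, and the number of digits of accuracy. Complete proofs are in the supplementary material (SM).

\section*{Background}

\subsection*{Representations and equivariant maps}

Let $G=\mathrm{SU}(2)$ act on $V_l=\C^{2l+1}$ by the unitary matrices $W^l(g)$, and abbreviate $W^l(g)\psi$ to $g\psi$. Fix spins $j,j'$, integer or half-integer. A configuration is a tuple $X=(\psi_1,\dots,\psi_n)\in V_j^{\oplus n}$. Put
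\[
 \|X\|=\max_i\|\psi_i\|,\qquad K=\{X:\|X\|\le1\},\qquad d=4j+2,\qquad N=nd .
\]
Thus $N$ is the real dimension of $K$. The group $G\times S_n$ acts by $((g,\pi)X)_{\pi(k)}=g\psi_k$, and similarly on outputs. A map is \emph{equivariant} if it commutes with this action. For any $f:K\to V_{j'}^{\oplus n}$, write $\|f\|=\sup_K\|f(X)\|$, and let $\omega_f(\delta)$ be the supremum of $\|f(X)-f(X')\|$ over $\|X-X'\|\le\delta$.

\subsection*{Fusion networks and unconstrained circuits}

As in \cite{li}, the atoms form one fully connected neighborhood. A \emph{channel} of spin $l$ holds a vector $u_i\in V_l$ at each atom $i$. A \emph{fusion network} starts from the channels $1$, $\psi_i$ and $\bar\psi_i$, where $\bar\psi_i$ is given spin $j$ through the isomorphism $\overline{V_j}\cong V_j$. Each further channel is obtained from earlier ones by one of the operations
\[
 \alpha u_i+\beta v_i,\qquad\quad
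 \langle C^{(l_1,l_2,l)},u_i\otimes v_i\rangle,\qquad\quad
 \sum_{k=1}^n u_k .
\]
These are linear mixing of equal spins with complex weights, the CG product, and aggregation. Each is an elementary fusion block, and every fusion network is exactly equivariant. The conjugate input is needed because the outputs would otherwise be holomorphic; for real inputs of integer spin it is redundant. The \emph{size} is the number of channels, so every internal edge of every fusion diagram is counted. The network \emph{aggregates once} if no aggregation depends on the result of another.

An \emph{arithmetic circuit} starts from $1$ and the $N$ real coordinates of $X$. Its gates are $\alpha u+\beta v$, with arbitrary real $\alpha,\beta$, and $uv$. It outputs the real coordinates of a polynomial map into $V_{j'}^{\oplus n}$. No symmetry is required of the circuit or of this map.

\section*{Methods}

The plan is to recover, in scalar channels, the coordinates of some rotated and relabeled copy $Y$ of the input. Any circuit can be run on these scalars, and its answer is then carried back to the original atoms and orientation.

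There are two obstacles. A symmetric input has no preferred orientation, so the network must work with a probability measure on $G$, of which it can store only finitely many Fourier coefficients. Also, no choice of $Y$ is continuous in $X$ in general \cite{dls}, so several choices must be combined. The construction is as follows.

\begin{enumerate}
\item Aggregate a vector $m$ of power sums in all orientations at once. This gives the band-limited function $u_X(g)=m(g^{-1}X)$.
\item Regard a component of $u_X$ as a binary form. Its zeros in $G\cong S^3$ form finitely many circles, lying over its Majorana points \cite{majorana}. Maximize a random linear functional of $u_X$ on these circles by a semidefinite program. This gives a measure on which $u_X$ is almost constant.
\item Decode this constant into a configuration $Y$, and into polynomials with which each atom recognizes its place in $Y$.
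\item Run polynomially many branches of steps 2 and 3, each with a score that certifies success, and merge them into $N+1$ candidates.
\item Evaluate the given circuit on the candidates, and integrate its rotated outputs against the measures.
\end{enumerate}

The central estimate is Lemma~\ref{lem:round}. It shows that the relaxation in step 2 is accurate to exponentially small error at a degree independent of that error, even when Majorana points collide.

\section*{Results}

\subsection*{Simulation of arbitrary circuits}

\begin{mainthm}\label{thm:main}
Let $f$ be computed by an arithmetic circuit with $T$ gates. Assume that $\|f\|\le1$ and that $f$ has degree at most $\Delta\ge1$. For every $\varepsilon\in(0,1/2)$ there is a fusion network $\Phi$ such that
\[
 \|\Phi-F\|\le\|f-F\|+\varepsilon
 \qquad\text{for every equivariant }F:K\to V_{j'}^{\oplus n}.
\]
The network aggregates once, all its spins are $O(nj+j'+1)$, and its size is at most
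\[
 (N+1)\,T+\poly\bigl(n,j,j',\log\Delta,\log(1/\varepsilon)\bigr).
\]
\end{mainthm}

One may always take $\Delta=2^T$, so the size is polynomial in $T,n,j,j'$ and $\log(1/\varepsilon)$. With $F=f$, every bounded equivariant polynomial with a small circuit has a small fusion network that matches it to exponential accuracy. This holds even when its degree, or the number of terms in its expansion in fusion diagrams, is exponential. The universal approximation theorem of \cite{li} follows by taking for $f$ any Weierstrass approximation of a rescaled continuous $F$.

\subsection*{The maps that small fusion networks compute}

Say that a Boolean circuit \emph{computes $F$ to accuracy $\varepsilon$} if the following holds for some $q$. It reads $N$ numbers with $q+1$ binary places, and whenever these are within $2^{-q}$ of the coordinates of some $X\in K$, its fixed-point output is within $\varepsilon$ of $F(X)$.

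\begin{maincor}\label{cor:class}
Let $F_n$ be equivariant maps on $n$ atoms with $\|F_n\|\le1$ and $j,j'\le\poly(n)$. The following are equivalent.
\begin{enumerate}
\item[(i)] For all $n,k$, a Boolean circuit of size $\poly(n,k)$ computes $F_n$ to accuracy $2^{-k}$.
\item[(ii)] For all $n,k$, there is a fusion network within $2^{-k}$ of $F_n$ whose size and spins are at most $\poly(n,k)$, and whose weights and channel values on $K$ are at most $2^{\poly(n,k)}$.
\end{enumerate}
\end{maincor}

For example, take $j=1$ and let $x_i\in\R^3$ be the real part of $\psi_i$ in a Cartesian basis. The sum of the lowest $\lfloor n/2\rfloor$ eigenvalues of the matrix $(e^{-\|x_i-x_k\|})_{i,k}$ is a tight-binding energy. After normalization it satisfies (i), as does the length of a minimum spanning tree. Both therefore have fusion networks of size $\poly(n,\log(1/\varepsilon))$, whereas the general rates for Lipschitz functions are $\varepsilon^{-\Theta(n)}$.

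\section*{Discussion}

For approximation on a fully connected neighborhood, enforcing rotation and permutation equivariance at every gate costs at most a polynomial. In particular, a superpolynomial lower bound against the networks of Corollary~\ref{cor:class} would be a superpolynomial lower bound against general Boolean circuits.

The result concerns representation and says nothing about training. The polynomial is large, the network is deep after its single aggregation, and some weights are chosen by the probabilistic method. Our size bound is for approximation to within $\varepsilon$; we do not bound the size needed to build a polynomial exactly. We also leave open whether several rounds of aggregation allow polynomial overhead with spins independent of $n$, as they allow completeness in \cite{dadm}.

\section*{Supplementary material}

\section{Overview of Equivariant Programs}

Fix $\delta\in(0,1/2)$. Below, $\poly$ denotes a quantity bounded by a fixed polynomial in $n+j+j'+\log(1/\delta)$. A number is \emph{moderate} if it is at most $2^{\poly}$. A tolerance in $(0,1)$ is \emph{admissible} if its reciprocal is moderate. Both properties survive products and powers with exponent $\poly$. The whole proof chooses a bounded number of tolerances, in the order stated, and they may be taken rational. We use repeatedly that $K$ has an $r$-net of at most $(3/r)^N$ points for $0<r\le1$.

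It is convenient to work in a larger language and then translate it into fusion blocks.

\begin{definition}\label{def:prog}
A \emph{register} holds, at each atom, a vector in a real orthogonal representation of $G$. A \emph{program} starts from the register $\psi_i$ and creates new registers by the following instructions:
\begin{itemize}
\item an equivariant affine or bilinear map of earlier registers;
\item aggregation over atoms;
\item $x\mapsto\max(x,0)$ on a scalar register;
\item $A\mapsto A^{-1}$ on a register of self-adjoint operators that is positive definite for all $X\in K$.
\end{itemize}
A program is \emph{efficient} if the number of instructions and the dimensions of the registers are $\poly$, and the norms of all the affine and bilinear maps and of all register values on $K$ are moderate. The same term applies to fusion networks.
\end{definition}

Programs can compute minima, absolute values and $\clip(x)=\min(1,\max(x,0))$. They simulate Boolean circuits through $\mathrm{NAND}(x,y)=1-xy$. This gate preserves $[0,1]$, so the simulation stays bounded when its inputs are not exact bits.

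\begin{lemma}\label{lem:compile}
Consider an efficient program.
\begin{enumerate}
\item[(a)] Its registers are Lipschitz on $K$, with a moderate constant depending only on the bounds in Definition~\ref{def:prog}.
\item[(b)] For every admissible $\zeta$, an efficient fusion network computes its outputs to within $\zeta$ on $K$. The network uses no larger spins, and it aggregates once if the program does.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S$ be the number of instructions, and let $B\ge2$ be a moderate bound for $n$ and all the norms. Each inverted operator then satisfies $B^{-1}I\preceq A\preceq BI$. On arguments within $1/(2B)$ of the true ones, every instruction is Lipschitz with a moderate constant $B'$. Perturb the input and the result of every instruction by at most $\zeta'$. By induction, each register changes by at most $(B'+1)^S\zeta'$, provided that this is at most $1/(2B)$. Since $K$ is convex, (a) follows. For (b), it suffices to implement each instruction with an admissible error $\zeta'$.

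If $(2B)^{-1}I\preceq A\preceq 2BI$, put $Q=I-A/(2B)$. Then $\|Q\|\le1-1/(4B^2)$ and
\[
 \frac1{2B}\prod_{r<k}\bigl(I+Q^{2^r}\bigr)=A^{-1}\bigl(I-Q^{2^k}\bigr).
\]
So $\poly$ many matrix products approximate the inverse.

If $|x|\le2B$, put $x_0=x/(2B)$ and $x_{r+1}=(3x_r-x_r^3)/2$. The iterates stay in $[-1,1]$ and keep their sign. While $|x_r|\le1/2$, the modulus grows by a factor of at least $11/8$. Afterwards $1-|x_{r+1}|\le\frac34(1-|x_r|)$. Hence $x(1+x_k)/2$ is within $\zeta'$ of $\max(x,0)$ for some $k=O(\log(B/\zeta'))$. Both constructions have moderate intermediate values.

Only affine maps, bilinear maps and aggregation remain. Store a register by the irreducible components of its image in the complexified representation. For the input these are $\psi_i$ and $\bar\psi_i$, and a real scalar is stored as itself. By Schur's lemma, an equivariant affine map mixes channels of equal spin and the constant channel. Since $\operatorname{Hom}_G(V_a\otimes V_b,V_c)$ has dimension at most one, an equivariant bilinear map is a linear combination of CG products. With orthogonal decompositions, each instruction takes $\poly$ channels and moderate weights.
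\end{proof}

Binary digits depend discontinuously on a number, so we extract them on several shifted grids. Shifted grids and bit extraction are familiar from ReLU approximation theory; see \cite{yarotsky}.

\begin{lemma}\label{lem:digit}
Let $x\in\R^P$ consist of $P=\poly$ scalar registers with moderate values, and let $h$ be admissible. For $s=0,\dots,P$, an efficient program computes a string over $[0,1]$ and a flag $c_s\in[0,1]$, with $\max_sc_s=1$. If $c_s>0$, the string consists of exact bits and encodes a dyadic vector within $h$ of $x$ in every coordinate.
\end{lemma}

\begin{proof}
We may take $h$ to be a power of two. Choose an admissible power of two $\gamma\le h/(4P+4)$, and let grid $s$ be $h\mathbb Z+4\gamma s$. A coordinate is closer than $2\gamma$ to at most one of these grids. So some grid is at distance at least $2\gamma$ from all $P$ coordinates.

Fix a grid, and translate so that it is $h\mathbb Z$ and all possible coordinate values lie in $[0,2^kh]$, with $k=\poly$. The folds $t\mapsto|t-2^rh|$, for $r=k-1,\dots,0$, preserve the distance to the grid and end in $[0,h]$. That distance is then $\min(t,h-t)$. Let $d_s$ be its minimum over the coordinates, and put $c_s=\clip(d_s/\gamma-1)$. Locate each coordinate $t$ by $k$ steps of binary search, using $\clip((t-\text{midpoint})/\gamma)$ as the next bit. If $c_s>0$, then by induction every midpoint is a grid point and every bit is exact.
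\end{proof}

\section{Proof of the Simulation Theorem}

\subsection{Recovering a Configuration from Its Moments}

For a polynomial expression $q$, let $|q|_1$ be the sum of the moduli of its coefficients. The next lemma serves for both permutations and rotations.

\begin{lemma}\label{lem:interp}
Let $t_1,\dots,t_k\in[-1,1]$ and $0<\rho\le1$. Sort these numbers and cut at every gap larger than $\rho$. This divides the indices into clusters $C$ of diameter at most $k\rho$. There are real polynomials $e_C$ of degree less than $k$ such that
\[
 e_C\equiv1 \bmod \prod_{r\in C}(t-t_r),\qquad
 e_C\equiv0 \bmod \prod_{r\notin C}(t-t_r),\qquad
 |e_C|_1\le(4/\rho)^k .
\]
For rational data they are computable in polynomial time.
\end{lemma}

\begin{proof}
Take the Hermite interpolant of a function equal to $1$ near the nodes of $C$ and to $0$ near the other nodes. A divided difference of positive order on consecutive nodes vanishes if they lie in one cluster. Otherwise its defining recursion divides by more than $\rho$. So those of order $q$ are at most $(2/\rho)^q$, and Newton's formula gives $|e_C|_1\le\sum_{q<k}(2/\rho)^q2^q\le(4/\rho)^k$. For rational data, the coefficients solve a nonsingular rational linear system.
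\end{proof}

Identify $V_j$ with $\R^d$. Let $\mathcal A$ consist of the vectors $(dn^2)^{-d}(1,\tau,\dots,\tau^{d-1})$ for $\tau=1,\dots,dn^2$. They have norm at most one. Any $d$ of them form a scaled integer Vandermonde matrix, whose inverse has moderate norm by Cramer's rule. Hence, for an admissible $\kappa$, each nonzero $v$ satisfies $|a\cdot v|<\kappa\|v\|$ for at most $d-1$ vectors $a\in\mathcal A$. For every $Z=(z_1,\dots,z_n)$, some $a\in\mathcal A$ therefore satisfies
\begin{equation}\label{eq:sep}
 |a\cdot(z_k-z_l)|\ge\kappa\|z_k-z_l\|\qquad\text{for all }k,l .
\end{equation}
Define the moment vector
\[
 m(Z)=\Bigl(\sum_{k=1}^n(a\cdot z_k)^q\,\bigl(1,\,z_k,\,\|z_k\|^2\bigr)\Bigr)_{a\in\mathcal A,\ 0\le q\le n}\in\R^P .
\]
Here $P=\poly$, and $m(K)\subset[-n,n]^P$.

The following decoder is a stable variant of the rational univariate representation \cite{rouillier}. It uses two classical facts. First, all roots of a rational polynomial can be approximated to $q$ bits, with multiplicities, in time polynomial in $q$ and the input length \cite{pan}. Second, by Ostrowski's theorem \cite{bhatia}, the roots of $t^n+\sum_k a_kt^{n-k}$ and $t^n+\sum_k b_kt^{n-k}$ can be paired to within
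\[
 2n\Bigl(\sum_k|a_k-b_k|\,\Gamma^{n-k}\Bigr)^{1/n},\qquad
 \Gamma=2\max_k\max(|a_k|,|b_k|)^{1/k}.
\]

\begin{lemma}\label{lem:decode}
For every admissible $\delta_1$ there are an admissible $\zeta$ and a Boolean circuit of size $\poly$ with the following property. From a dyadic vector $\tilde m$ with $\poly$ bits, it outputs in fixed-point form a configuration $Y=(y_1,\dots,y_n)$ and the coefficients of polynomials
\[
 L_r(z)=\sum_{a\in\mathcal A}\sum_{q<n}\lambda_{r,a,q}\,(a\cdot z)^q,\qquad r=1,\dots,n.
\]
For every $Z\in K$ with $\|m(Z)-\tilde m\|_\infty\le\zeta$ there is a random permutation $\pi$ such that, for all $k$ and $r$,
\[
 \|z_k-y_{\pi(k)}\|\le\delta_1\ \text{ always},\qquad
 \bigl|L_r(z_k)-\Pr[\pi(k)=r]\bigr|\le\delta_1 .
\]
\end{lemma}

\begin{proof}
Put $\lambda=\delta_1^2/(16n)$, and choose an admissible $\rho$ with $(3n\rho/\kappa)^2\le\lambda$. We then choose $h\le\rho$, and finally $\zeta$. The algorithm does the following for each $a\in\mathcal A$.

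Let $Z$ be any configuration as in the statement, and put $t_k=a\cdot z_k$. Applied to $\tilde m$, Newton's identities give the coefficients of $\prod_k(t-t_k)$ up to a moderate multiple of $\zeta$. Approximate the roots of the resulting polynomial and project them to $[-1,1]$. If $\zeta$ is small enough, this gives rationals $\theta_1,\dots,\theta_n$ with $|t_k-\theta_{\pi_0(k)}|\le h$ for some permutation $\pi_0$. Take the lexicographically first such permutation. The $\theta_r$ depend only on $\tilde m$ and $a$, while $\pi_0$ may depend on $Z$.

Apply Lemma~\ref{lem:interp} to the $\theta_r$. Bounding the derivative of $e_C$ gives
\begin{equation}\label{eq:ind}
 \bigl|e_C(t_k)-\mathbf 1[\pi_0(k)\in C]\bigr|\le n(4/\rho)^nh .
\end{equation}
The sums $\sum_ke_C(t_k)z_k$ and $\sum_ke_C(t_k)\|z_k\|^2$ are known linear combinations of entries of $m(Z)$, with moderate coefficients. Evaluating them on $\tilde m$ gives estimates $y_C$ and $v_C$ of the mean and the variance of the points $z_k$ with $\pi_0(k)\in C$. For suitable admissible $h$ and $\zeta$, both estimation errors and the right side of \eqref{eq:ind} are at most $\lambda$.

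Accept $a$ if $v_C\le2\lambda$ for all $C$. A direction satisfying \eqref{eq:sep} is accepted, because each group of points then has diameter at most $(n\rho+2h)/\kappa\le\sqrt\lambda$. For the first accepted direction, output
\[
 y_r=y_C,\qquad L_r(z)=e_C(a\cdot z)/|C|\qquad(r\in C).
\]
For any accepted direction the true variances are at most $3\lambda$. So $\pi_0(k)\in C$ implies $\|z_k-y_C\|\le\sqrt{3n\lambda}+\lambda\le\delta_1/2$. Let $\pi$ be $\pi_0$ followed by a uniform permutation of each cluster. By \eqref{eq:ind}, both conclusions hold with $\delta_1/2$, which leaves room to round the outputs. If no direction is accepted, output zeros. The algorithm runs in polynomial time, and so has circuits of size $\poly$.
\end{proof}

\subsection{Pseudo-Expectations and Binary Forms}

Identify $g\in G$ with its first column $z\in S^3\subset\C^2$. Let $\cP_k$ be the space of real polynomial functions of degree at most $k$ on $S^3$, with the inner product of the Haar probability measure. Under left translation it is an orthogonal representation of dimension $O(k^3+1)$, with spins at most $k/2$. Pointwise multiplication is equivariant, and the entries of $W^l(g)$ have degree $2l$. From now on
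\[
 D=4j(n+1)+2j'+1 .
\]

For $\phi\in\cP_{8D}$, three norms agree up to moderate factors: $\|\phi\|_2$, $\|\phi\|_\infty$, and the least $|\phi|_1$ over expressions of the same degree in given unitary coordinates and their conjugates. Indeed, homogeneity of $S^3$ gives $\|\phi\|_\infty\le(\dim\cP_{8D})^{1/2}\|\phi\|_2$. The even and odd parts of $\phi$ extend to homogeneous polynomials bounded by $\|\phi\|_\infty$ on the unit ball of $\R^4$, so their coefficients are at most $2^{O(D)}\|\phi\|_\infty$.

\begin{definition}
A \emph{pseudo-expectation} is a linear functional $E$ on $\cP_{8D}$ with $E1=1$ and $Eq^2\ge0$ for all $q\in\cP_{4D}$. Extend $E$ complex-linearly, and put $\|q\|_E=(E|q|^2)^{1/2}$ for complex $q$ of degree at most $4D$.
\end{definition}

This is a seminorm satisfying the Cauchy--Schwarz inequality. A complex linear form $\ell$ of norm one is part of a unitary coordinate system $(w,\ell)$, and $|w|^2+|\ell|^2=1$ on $S^3$. Therefore
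\begin{equation}\label{eq:mult}
 \|\bar\ell q\|_E=\|\ell q\|_E\le\|q\|_E,\qquad
 \|\phi q\|_E\le|\phi|_1\|q\|_E,\qquad |E\phi|\le|\phi|_1 .
\end{equation}
The first two statements hold when the products have degree at most $4D$. The third holds up to degree $8D$, by splitting each monomial into two.

Moment relaxations are known to be exact on finite varieties \cite{laurent}, and on a circle by the Fej\'er--Riesz theorem. The latter says that a nonnegative trigonometric polynomial of degree $D$ equals $|U(w)|^2$ on $|w|=1$, for a polynomial $U$ of degree at most $D$. We need a quantitative combination of the two that assumes no separation between the roots.

\begin{lemma}\label{lem:round}
For every admissible $\xi$ there is an admissible $\eta$ with the following property. Let $p=\ell_1\cdots\ell_k$ be a product of unit linear forms, with $1\le k\le D$. Let $E$ be a pseudo-expectation with $\|p\|_E\le\eta$. Then some probability measure $\mu$ on $\Sigma=\{z\in S^3:p(z)=0\}$ satisfies
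\[
 \Bigl|E\phi-\int\phi\,d\mu\Bigr|\le\xi\|\phi\|_\infty\qquad\text{for all }\phi\in\cP_D .
\]
\end{lemma}

\begin{proof}
It suffices to show that $E\phi\ge-\xi$ whenever $\phi\in\cP_D$ is nonnegative on $\Sigma$ and $\|\phi\|_\infty\le2$. Applied to $\phi-\min_\Sigma\phi$, this and the minimax theorem give
\[
 \min_\mu\max_{\|\phi\|_\infty\le1}\Bigl(\int\phi\,d\mu-E\phi\Bigr)
 =\max_{\|\phi\|_\infty\le1}\Bigl(\min_\Sigma\phi-E\phi\Bigr)\le\xi .
\]
Fix such a nonnegative $\phi$. Every polynomial inside a seminorm below has degree at most $4D$.

\emph{Step 1: splitting into clusters.} Let $\mathbf v(z)\in S^2$ be the Bloch vector of $z$. It has a constant value $\mathbf v_r$ on the circle $\ell_r=0$. Choose a unit vector $\mathbf a\in\R^3$ with
\[
 |\mathbf a\cdot(\mathbf v_r-\mathbf v_s)|\ge k^{-2}\|\mathbf v_r-\mathbf v_s\|\qquad\text{for all }r,s.
\]
It exists because a uniform $\mathbf a$ fails for a given pair with probability at most $k^{-2}$. Put $t(z)=\mathbf a\cdot\mathbf v(z)$ and $t_r=\mathbf a\cdot\mathbf v_r$. The function $t$ is a Hermitian form with eigenvalues $\pm1$. In coordinates $(w,\ell_r)$ it therefore satisfies
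\[
 t-t_r=c\,\bar w\ell_r+\bar c\,w\bar\ell_r-2t_r|\ell_r|^2,\qquad|c|\le1 .
\]
By \eqref{eq:mult},
\begin{equation}\label{eq:height}
 \|(t-t_r)q\|_E\le4\|\ell_rq\|_E .
\end{equation}
In particular $\chi=\prod_r(t-t_r)$ satisfies $\|\chi\|_E\le4^k\eta$.

Apply Lemma~\ref{lem:interp} to the $t_r$, with an admissible $\rho$ to be chosen, and regard $e_C=e_C(t(z))$ as a function on $S^3$. As polynomials in $t$, $1-\sum_Ce_C^2$ is divisible by $\chi$, and $e_C$ is divisible by $\prod_{r\notin C}(t-t_r)$. The quotients have moderate coefficients, since each division by $t-t_r$ increases $|\cdot|_1$ by a factor of at most $2k$. Now \eqref{eq:mult}, \eqref{eq:height} and Cauchy--Schwarz give
\begin{equation}\label{eq:split}
 \Bigl|E\phi-\sum_CE(e_C^2\phi)\Bigr|\le B_1\eta,\qquad
 \Bigl\|e_C\prod_{r\in C}\ell_r\Bigr\|_E\le B_1\eta ,
\end{equation}
where $B_1$ is moderate and depends only on $D$ and $\rho$. The first bound also holds for the constant function $1$. So $\|e_C\|_E\le2$ once $B_1\eta\le1$.

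\emph{Step 2: each cluster concentrates near one circle.} Fix $C$, and let $\ell$ be one of its forms. The Bloch vectors of $C$ are within $k^3\rho$ of each other. Two unit forms whose Bloch vectors make an angle $\vartheta$ can be rephased to be at distance $2\sin(\vartheta/4)$, which is at most the Bloch distance $2\sin(\vartheta/2)$. So we may assume $\|\ell_r-\ell\|\le k^3\rho$ for $r\in C$. Replacing the factors in \eqref{eq:split} one at a time gives
\[
 \|\ell^{|C|}e_C\|_E\le\gamma:=B_1\eta+2D^4\rho .
\]
Put $a_i=\|\ell^ie_C\|_E$. Cauchy--Schwarz for $\ell^{i-1}e_C$ and $\bar\ell\ell^ie_C$ shows that $a_i^2\le a_{i-1}a_{i+1}$. If $\gamma\le1$, this log-convexity yields
\begin{equation}\label{eq:conc}
 \|\ell e_C\|_E\le a_0^{1-1/|C|}a_{|C|}^{1/|C|}\le2\gamma^{1/D}.
\end{equation}

\emph{Step 3: positivity on the circle.} Use coordinates $(w,\ell)$. On the circle $\ell=0$ we have $\phi=|U(w)|^2$, where $U$ has degree at most $D$ and coefficients of modulus at most $\sqrt2$. Expand $\phi-|U(w)|^2$. In each monomial containing neither $\ell$ nor $\bar\ell$, substitute $w\bar w=1-\ell\bar\ell$ as often as possible. The terms still free of $\ell$ and $\bar\ell$ form a trigonometric polynomial that vanishes on the circle, so they cancel. Thus
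\[
 \phi=|U(w)|^2+\ell\alpha+\bar\ell\beta\qquad\text{on }S^3 .
\]
Here $\alpha,\beta$ have degree at most $2D$, and $|\alpha|_1+|\beta|_1\le B_0$ for a moderate $B_0$ depending only on $D$. By \eqref{eq:mult} and \eqref{eq:conc},
\[
 E(e_C^2\phi)\ge\|Ue_C\|_E^2-B_0\|\ell e_C\|_E\|e_C\|_E\ge-4B_0\gamma^{1/D}.
\]
Summing over the clusters gives
\[
 E\phi\ge-B_1\eta-4DB_0\,(B_1\eta+2D^4\rho)^{1/D}.
\]
Choose first $\rho$ and then $\eta$, so that each of $2D^4\rho$ and $B_1\eta$ is at most $\frac12(\xi/(8DB_0))^D$, where we assume $B_0\ge1$. Both choices can be made admissible, and they give $E\phi\ge-\xi$.
\end{proof}

\subsection{Orienting the Input}

Interior-point methods preserve symmetry \cite{kanno}, which lets a program optimize over pseudo-expectations. We store a functional by its density with respect to Haar measure.

\begin{lemma}\label{lem:sdp}
Let $c\in\cP_{8D}$ be a register with moderate values, and let $\xi$ be admissible. An efficient program without aggregation, with spins at most $8D$, computes a pseudo-expectation $E$ such that $Ec\le E'c+\xi$ for every pseudo-expectation $E'$.
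\end{lemma}

\begin{proof}
Let $\mathcal U\subset\cP_{8D}$ be the subspace of mean zero. The functionals with $E1=1$ are $E_y\phi=\int(1+y)\phi$, for $y\in\mathcal U$. Let $M(y)$ be multiplication by $y$ on $\cP_{4D}$, followed by orthogonal projection to $\cP_{4D}$. The pseudo-expectations correspond to
\[
 \mathcal S=\{y\in\mathcal U:I+M(y)\succeq0\}.
\]
This set has moderate diameter, because $\|y\|_2^2=E_yy\le|y|_1$ by \eqref{eq:mult}.

The function $\Psi(y)=-\log\det(I+M(y))$ is a self-concordant barrier for $\mathcal S$ with parameter $\nu=\dim\cP_{4D}$. Let $\lambda_t(y)$ be the length of the Newton step for $t\langle c,\cdot\rangle+\Psi$ at $y$, measured in the norm of $\nabla^2\Psi(y)$. We use these standard facts \cite{nesterov}:
\begin{itemize}
\item the unit ball of this norm about $y$ lies in $\mathcal S$, and $\lambda_0(y)\le\sqrt\nu$;
\item if $\lambda_t(y)=\lambda<1$, a Newton step leads to a point with $\lambda_t\le(\lambda/(1-\lambda))^2$;
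\item if $\lambda_t(y)\le1/9$, then $\langle c,y\rangle$ is within $2\nu/t$ of its minimum on $\mathcal S$.
\end{itemize}
The gradient $\nabla\Psi(0)$ is a $G$-fixed vector of $\mathcal U$, so it is zero. The first fact gives $\nabla^2\Psi\succeq(\operatorname{diam}\mathcal S)^{-2}I$. Hence some admissible $t$, independent of the input, satisfies $\lambda_t(0)\le1/9$.

Starting there, repeatedly multiply $t$ by $1+1/(8\sqrt\nu)$ and take one Newton step. The multiplication raises $\lambda_t$ to at most $\frac98\cdot\frac19+\frac18=\frac14$, and the step returns it to at most $\frac19$. After $\poly$ steps we have $t\ge2\nu/\xi$.

With $Q=(I+M(y))^{-1}$, the gradient of $\Psi$ is $v\mapsto-\tr(QM(v))$ and its Hessian is $(v,v')\mapsto\tr(QM(v)QM(v'))$. So each step consists of equivariant affine and bilinear maps and two positive definite inversions. All spins are at most those of operators on $\mathcal U$, namely $8D$. The inverse Hessian was bounded above. A step of length at most $1/4$ from $y$ to $y'$ gives $I+M(y')\succeq\frac34(I+M(y))$. Thus $Q$ stays moderate too, and the program is efficient.
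\end{proof}

The next lemma is a continuous form of the isolation lemma \cite{mvv}.

\begin{lemma}\label{lem:iso}
Let $S\subset[-n,n]^P$ be nonempty and compact, and let $\tau>0$. Put $h(b)=\max_{y\in S}b\cdot y$ and $S_\tau(b)=\{y\in S:b\cdot y\ge h(b)-\tau\}$. For $b$ uniform in $[-1,1]^P$, with probability at least $1/2$ the set $S_\tau(b)$ has $\ell^\infty$-diameter at most $6nP\sqrt\tau$.
\end{lemma}

\begin{proof}
Let $r=\sqrt\tau$, and let $\mathbf e_i$ be a coordinate vector. For $y,y'\in S_\tau(b)$,
\[
 r(y_i-y_i')\le h(b+r\mathbf e_i)+h(b-r\mathbf e_i)-2h(b)+2\tau .
\]
Integrating the second difference over $b_i\in[-1,1]$ leaves only boundary terms. Since $h$ is $n$-Lipschitz in $b_i$, its mean is at most $nr^2$. So the expected width of $S_\tau(b)$ in coordinate $i$ is at most $(n+2)r\le3nr$. Sum over $i$ and apply Markov's inequality.
\end{proof}

\begin{proposition}\label{prop:orient}
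Let $u_X(g)=m(g^{-1}X)$, and let $\xi$ be admissible. An efficient program that aggregates once, with spins at most $8D$, computes $\poly$ many triples $(E_\beta,m_\beta,\sigma_\beta)$ that are the same at all atoms. Here $E_\beta$ is a pseudo-expectation, while $m_\beta=E_\beta u_X\in\R^P$ and the score $\sigma_\beta\in[0,1]$ are held in scalar registers. For every $X\in K$ we have $\max_\beta\sigma_\beta=1$. Whenever $\sigma_\beta>0$, some probability measure $\mu$ on $G$ satisfies
\begin{equation}\label{eq:orient}
 \Bigl|E_\beta\phi-\int\phi\,d\mu\Bigr|\le\xi\|\phi\|_\infty\quad(\phi\in\cP_D),\qquad
 \int\|u_X-m_\beta\|^2\,d\mu\le\xi .
\end{equation}
\end{proposition}

\begin{proof}
Each real coordinate of $g^{-1}\psi$ is an element of $\cP_{2j}$ that depends linearly and equivariantly on $\psi$. Pointwise products and one round of aggregation therefore give $u=u_X$. Its entries have degree at most $2j(n+1)\le D/2$.

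Decompose the complexified mean-zero part of $\cP_D^{\oplus P}$ orthogonally into irreducibles. None is trivial. Map each of them by an equivariant isometry onto the holomorphic binary forms in $z$ of the same spin. The components of $u$ become forms $p_1,\dots,p_Q$ of degrees between $1$ and $D$, where $Q=\poly$ and
\begin{equation}\label{eq:parseval}
 \sum_\alpha\|p_\alpha\|_2^2=\int\Bigl\|u-\int u\Bigr\|^2 .
\end{equation}

\emph{The branches.} For a pseudo-expectation $E$, put $v(E)=E\|u-Eu\|^2$. Let $\kappa_1=\xi/(4Q)$. The first branch takes $E$ to be the Haar integral, with score $\clip(2-4v(E)/\xi)$. It satisfies \eqref{eq:orient} when its score is positive.

The other branches are indexed by $\alpha$ and a vector $b\in[-1,1]^P$. Apply Lemma~\ref{lem:sdp}, with accuracy $\xi'$, to the cost $H|p_\alpha|^2-b\cdot u$. Give the result $E$ the score
\[
 \clip\bigl(2-4v(E)/\xi\bigr)\,\clip\bigl(2\|p_\alpha\|_2^2/\kappa_1-1\bigr).
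\]
We will choose first an admissible $\xi'\le\xi$ and then a moderate $H$.

Let $\Sigma$ be the zero set of $p_\alpha$ in $S^3$, which is nonempty, and let $h=\max_\Sigma b\cdot u$. Comparing $E$ with evaluation at a maximizer gives
\[
 H\|p_\alpha\|_E^2-E(b\cdot u)\le-h+\xi' .
\]
So $E(b\cdot u)\ge h-\xi'$. By \eqref{eq:mult}, $H\|p_\alpha\|_E^2$ has a moderate bound independent of $H$. If $\|p_\alpha\|_2^2\ge\kappa_1/2$, then $p_\alpha$ is a product of unit linear forms times a scalar of modulus at least $\sqrt{\kappa_1/2}$. For a large enough moderate $H$, Lemma~\ref{lem:round} then gives a probability measure $\mu$ on $\Sigma$ with
\begin{equation}\label{eq:close}
 \Bigl|E\phi-\int\phi\,d\mu\Bigr|\le\xi'\|\phi\|_\infty\qquad(\phi\in\cP_D).
\end{equation}

\emph{A positive score implies \eqref{eq:orient}.} In this case \eqref{eq:close} holds and $v(E)<\xi/2$. The function $\|u-Eu\|^2$ lies in $\cP_D$, and it has a moderate bound independent of $\xi'$ and $H$. So its $\mu$-integral is at most $\xi$ if $\xi'$ is small enough.

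\emph{Some score equals one.} Fix $X$. If the Haar branch has score less than one, then \eqref{eq:parseval} gives an $\alpha$ with $\|p_\alpha\|_2^2\ge\kappa_1$. Apply Lemma~\ref{lem:iso} to $S=u(\Sigma)$, which does not depend on $b$, with $\tau^2=(1+nP)\xi'$. By \eqref{eq:close}, $\int(h-b\cdot u)\,d\mu\le\tau^2$. The integrand is nonnegative on $\Sigma$, so $u\in S_\tau(b)$ outside a set of $\mu$-measure at most $\tau$. With probability at least $1/2$ over $b$, any $y_0\in S_\tau(b)$ therefore satisfies
\[
 v(E)\le E\|u-y_0\|^2\le P(6nP)^2\tau+4n^2P\tau+4n^2P\xi' .
\]
The first inequality holds because $E\|u-y_0\|^2=v(E)+\|Eu-y_0\|^2$. For a small enough admissible $\xi'$, the right side is at most $\xi/4$, and the score is one.

\emph{Fixing the vectors $b$.} We follow Adleman's argument \cite{adleman}. By Lemma~\ref{lem:compile}(a), the scores are $L$-Lipschitz in $X$ for a moderate $L\ge1$ independent of $b$. Take a $1/(2L)$-net of $K$ with at most $(6L)^N$ points. Draw $\lfloor N\log_2(6L)\rfloor+1$ independent vectors $b$, and use each with every $\alpha$. With positive probability, every net point has a branch of score one. Fix such a choice. Every $X\in K$ then has a branch of score at least $1/2$. Finally, replace each score $\sigma$ by $\clip(2\sigma)$.
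\end{proof}

\subsection{Efficient Universality with Fusion Blocks}

We now prove the main theorem in a stronger form, in which one network serves for all targets.

\begin{theorem}\label{thm:front}
For every $\delta\in(0,1/2)$ there is an efficient fusion network that aggregates once, has spins at most $8D$, and computes the following for $s=0,\dots,N$:
\begin{itemize}
\item in scalar channels, the real coordinates of a configuration $Y_s(X)\in K$, the same at all atoms;
\item at atom $i$, square matrices $R^s_{i1}(X),\dots,R^s_{in}(X)$ whose columns are channels of spin $j'$.
\end{itemize}
For every bounded $f:K\to V_{j'}^{\oplus n}$ and every equivariant $F$, the map
\begin{equation}\label{eq:phi}
 \Phi_i(X)=\sum_{s=0}^N\sum_{r=1}^nR^s_{ir}(X)\,f_r(Y_s(X))
\end{equation}
satisfies
\[
 \|\Phi-F\|\le\|f-F\|+\min\{\omega_f(\delta),\omega_F(\delta)\}+\delta\|f\| .
\]
\end{theorem}

\begin{proof}
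Put $\delta_1=\delta/(5n)$, and take $\zeta$ from Lemma~\ref{lem:decode}. Call a pair $(Y,(R_{ir}))$ \emph{correct at $X$} if there is a random $(g,\pi)\in G\times S_n$ such that
\begin{equation}\label{eq:correct}
 \|(g^{-1},\pi)X-Y\|\le\delta_1\ \text{ always},\qquad
 \bigl\|R_{ir}-\mathbb E\bigl[\mathbf 1[\pi(i)=r]\,W^{j'}(g)\bigr]\bigr\|\le2\delta_1\quad\text{for all }i,r .
\end{equation}
Matrices are measured in the operator norm.

\emph{Step 1: polynomially many candidates.} Run Proposition~\ref{prop:orient} with a tolerance $\xi$ to be chosen. Apply Lemma~\ref{lem:digit}, with precision $\zeta/2$, to each $m_\beta$. Feed each resulting string to the circuit of Lemma~\ref{lem:decode}. The coordinates of $Y$ and the coefficients of the $L_r$ are affine functions of its output bits, so they are moderate on every input. Their bound does not depend on $\xi$, because the bound on $m_\beta$ from \eqref{eq:mult} does not. Atom $i$ computes
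\[
 R_{ir}=E_\beta\bigl[L_r(g^{-1}\psi_i)\,W^{j'}(g)\bigr].
\]
The entries in brackets have degree at most $2j(n-1)+2j'\le D$. For a fixed basis vector $\mathbf e$, the map $(E,\phi)\mapsto E[\phi(g)W^{j'}(g)\mathbf e]$ is bilinear and equivariant into $V_{j'}$. So this step is an efficient program. The score of the candidate $(Y,R)$ is $\sigma_\beta$ times the flag of its string. At every $X$ some candidate has score one.

Suppose that a candidate has positive score, and take $\mu$ from \eqref{eq:orient}. The set $\Omega=\{g:\|u_X(g)-m_\beta\|\le\zeta/2\}$ has measure at least $1-4\xi/\zeta^2$. Draw $g$ from $\mu$ conditioned on $\Omega$. Lemma~\ref{lem:decode} applies to $Z=g^{-1}X$ and supplies $\pi$, which gives the first part of \eqref{eq:correct}. Replacing $E_\beta$ by the conditioned measure changes $R_{ir}$ by at most a moderate multiple of $\xi/\zeta^2$. Choose an admissible $\xi<\zeta^2/8$ that makes this at most $\delta_1$. Replacing $L_r(g^{-1}\psi_i)$ by $\Pr[\pi(i)=r\mid g]$ costs another $\delta_1$. Thus every candidate with positive score is correct.

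\emph{Step 2: merging into $N+1$ candidates.} Renumber the candidates as $1,\dots,J$, with scores $\sigma_1,\dots,\sigma_J$. The scores are $L$-Lipschitz for a moderate $L\ge1$. Choose an admissible $\eta$ with
\[
 (3L/\eta)^N(12J\eta)^{N+1}<1 .
\]
Draw $\theta_0,\dots,\theta_N$ independently and uniformly from $[1/4,3/4]$. At a fixed $X$, a given $\theta_s$ is within $3\eta$ of some score with probability at most $12J\eta$. By a union bound over an $\eta/L$-net, we can fix the thresholds so that each net point has a threshold at distance at least $3\eta$ from all its scores. Every $X\in K$ then has a threshold at distance at least $2\eta$ from all its scores. Put
\[
 c_s=\clip\Bigl(\min_a|\sigma_a-\theta_s|/\eta-1\Bigr),\qquad
 h_{sa}=\clip\bigl((\sigma_a-\theta_s)/\eta\bigr),\qquad
 w_s=\frac{c_s}{\sum_{s'}c_{s'}} .
\]
The denominator is at least one. Let $(Y_s,\tilde R^s)$ be the sum of the candidates with coefficients $h_{sa}\prod_{a'<a}(1-h_{sa'})$. If $w_s>0$, every $h_{sa}$ is $0$ or $1$. The sum then selects the first candidate with score above $\theta_s$, which exists and is correct. Set $R^s=w_s\tilde R^s$.

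\emph{Step 3: translation into fusion blocks.} Replace each point $y$ of each $Y_s$ by $(1-\delta_1)y/\max(1,\|y\|^2)$. The result has norm at most $1-\delta_1$. If $w_s>0$, then $\|y\|\le1+\delta_1$, so the point moves by at most $3\delta_1$. Now apply Lemma~\ref{lem:compile}(b), with error at most $\delta_1/(N+1)$ in each $Y_s$ and each $R^s_{ir}$. The configurations computed by the fusion network lie in $K$. For $w_s>0$, they satisfy the first part of \eqref{eq:correct} with $5\delta_1\le\delta$ in place of $\delta_1$.

\emph{Step 4: the error.} For $w_s>0$, let $\mathbb E_s$ refer to the random pair attached to candidate $s$. Summing the matrix errors over $r$ and $s$ gives
\[
 \Bigl\|\Phi_i(X)-\sum_sw_s\,\mathbb E_s\bigl[g\,f_{\pi(i)}(Y_s)\bigr]\Bigr\|\le3n\delta_1\|f\|\le\delta\|f\| .
\]
For each outcome, put $Z=(g^{-1},\pi)X$. Equivariance gives $F_i(X)=gF_{\pi(i)}(Z)$, and we have $\|Y_s-Z\|\le\delta$. Therefore
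\[
 \|g\,f_{\pi(i)}(Y_s)-F_i(X)\|\le\|f(Y_s)-F(Z)\|\le\|f-F\|+\min\{\omega_f(\delta),\omega_F(\delta)\}.
\]
Averaging over the outcomes and over $s$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $X,X'\in K$. The segments from $X$ to $X'$ and to $-X'$ lie in $K$. By Markov's inequality, a real polynomial of degree at most $\Delta$ bounded by $1$ on $[0,1]$ has derivative at most $2\Delta^2$ there. Testing against real linear functionals of norm one shows that the derivatives of $f$ at $X$ in the directions $\pm X'-X$ have norm at most $2\Delta^2$. Half their difference is the derivative in the direction $X'$. Hence $\omega_f(\delta)\le2\Delta^2\delta$.

Apply Theorem~\ref{thm:front} with $\delta=\varepsilon/(2\Delta^2+1)$. An arithmetic gate is a linear mixing or a CG product of spin-$0$ channels. So the $N+1$ evaluations of $f$ take $(N+1)T$ channels, and the sum \eqref{eq:phi} takes $\poly$ more.
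\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:class}]
Assume (i). Take a circuit of accuracy $\varepsilon=2^{-k}$, with input precision $q\le\poly(n,k)$. Two configurations within $2^{-q-1}$ of each other share a valid input string, so $\omega_{F_n}(2^{-q-1})\le2\varepsilon$. Put $\delta=\min(2^{-q-1},\varepsilon/2)$.

Lemmas~\ref{lem:compile} and~\ref{lem:digit} apply equally to programs on $N$ unconstrained scalar inputs, where they produce arithmetic circuits. Digitize the coordinates of $X$ with precision $2^{-q-1}$. Round each string to $q+1$ places, run the Boolean circuit on it, and average the outputs with weights $c_s/\sum_{s'}c_{s'}$. Every output of positive weight is within $\varepsilon$ of $F_n(X)$. This gives an arithmetic circuit $f$ of size $\poly$, with moderate constants and values on $K$, such that $\|f-F_n\|\le2\varepsilon$. Inserting it in \eqref{eq:phi} gives an efficient fusion network within $6\varepsilon$ of $F_n$. Replacing $k$ by $k+3$ proves (ii).

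Assume (ii). Evaluate the network at all $n$ atoms in fixed-point arithmetic, with rounded weights and CG coefficients built into the circuit. By the error estimate in the proof of Lemma~\ref{lem:compile}, $\poly(n,k)$ bits suffice for the input and for every operation. This proves (i).
\end{proof}

\end{document}
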